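# Short Proofs That Maximizing Asymmetric Modularity Is NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Modularity, Directed Networks, Aberrant Linking Behavior, NP-hardness, Partition, Minimum Bisection.

**Abstract:** Asymmetric modularity scores a split of a directed network into normal and aberrant agents. Hochbaum, Spaen and Velednitsky introduced this metric and proved that maximizing it on weighted directed graphs is NP-hard. We prove their theorem with one chain of inequalities, applied to a graph made of disjoint arcs whose weights are written in binary. The original reduction also gives hardness for polynomially bounded weights. We recover and strengthen that conclusion with a second, independent proof, in which every arc has weight one. It consists of one exchange step and one identity. Neither proof has a case analysis.

## 1 INTRODUCTION

In many directed networks, trustworthy agents seldom link to untrustworthy ones, while links in the opposite direction are frequent. Hochbaum et al. (2019) call this pattern *aberrant linking behavior*. To measure how well a split into two clusters displays it, they define an asymmetric version of the modularity of Newman and Girvan (2004). Their main theorem (Claim 2 of their paper) is that maximizing this metric is NP-hard.

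Their proof, the only one we know of, starts from minimum bisection. It doubles each edge and joins a new source and a new sink to all vertices by arcs of large weight $M$. The two new vertices can be placed in four ways, and each placement gives a different polynomial in $M$. Comparing the quadratic terms selects one placement and forces a bisection. Comparing the linear terms then shows that, for sufficiently large $M$, the bisection is minimum.

Related reductions are known for ordinary modularity. Brandes et al. (2008) reduce minimum bisection to the two-cluster problem by attaching a clique to each vertex, and DasGupta and Desai (2013) use sparse regular graphs in place of the cliques. Brandes et al. also show that optimal clusterings keep a vertex of degree one with its neighbor. Meeks and Skerman (2020) pad their hard instances with leaves and isolated edges. Dinh et al. (2015) prove inapproximability by a reduction from the partition problem, using a graph with two terminals.

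This note makes two contributions:

1. We prove the theorem of Hochbaum et al. as they state it, for weighted graphs, by a direct reduction from the partition problem. The proof has no terminals and no large parameter. It rests on the standard fact that two numbers with a fixed sum have the largest product when they are equal.
2. We give a short proof that the problem is NP-hard even with unit weights. This proof takes the choice of minimum bisection, the doubled edges and the use of a large parameter from Hochbaum et al. It takes the ideas of padding each vertex and of keeping leaves with their neighbors from Brandes et al. The simplification is to pad all original vertices to the same out-degree, so that a single formula in two integers replaces the four polynomials.

Section 2 defines the problems. Section 3 states the two claims and explains the idea behind each, and section 4 concludes. The complete proofs are in the appendix.

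## 2 PRELIMINARIES

**Notation.** Consider a directed graph with at least one arc and with positive arc weights of total $W$. Given a partition of its vertices into clusters $C_0$ (normal) and $C_1$ (aberrant), let $W_{pq}$ be the total weight of the arcs with tail in $C_p$ and head in $C_q$. The *asymmetric modularity* of the partition is

$$Q=\frac{4}{W^2}\left(W_{00}W_{11}-\frac34W_{01}^2\right). \qquad \text{(AsymMod)}$$

The problem is to maximize $Q$ over all partitions $(C_0,C_1)$.

**Known Hard Problems.** Each proof uses the NP-hardness of one of the following classical problems, and no other cited result.

*Partition* (Karp, 1972). Given positive integers $a_1,\dots,a_n$ in binary, decide whether some of them add up to exactly half of the total.

*Minimum bisection* (Garey et al., 1976). Given a simple, undirected, unweighted graph with an even number of vertices, split the vertices into two sets of equal size with as few edges as possible between them.

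## 3 HARDNESS OF ASYMMETRIC MODULARITY

### 3.1 Weighted Graphs

The metric never exceeds one, and it equals one exactly when each cluster contains half of the total weight. If no two arcs share a vertex, each arc can be placed in either cluster independently of the others. Asking for a score of one is then the partition problem.

**Claim 1.** *Maximizing* (AsymMod) *is NP-hard on directed graphs with positive integer weights written in binary, even when no two arcs share a vertex.*

### 3.2 Unweighted Graphs

Claim 1 gives the theorem as Hochbaum et al. state it. Their reduction shows somewhat more, because its weights are polynomially bounded, whereas partition is only weakly NP-hard. The next claim covers that conclusion and removes the weights altogether.

The idea is to attach leaves to an instance of minimum bisection until every original vertex has out-degree $M$. When leaves stay with their neighbors, the weight inside a cluster is $M$ times its number of original vertices, minus the size of the cut. The metric thus depends only on the balance and the size of the cut.

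**Claim 2.** *Maximizing* (AsymMod) *is NP-hard on directed graphs with unit weights and with no loops or repeated arcs (opposite arcs are allowed). In particular, the weighted problem is strongly NP-hard.*

The proof of Claim 2 does not use Claim 1, so it is by itself a full replacement for the original proof.

## 4 CONCLUSIONS

Maximizing asymmetric modularity is hard because the product $W_{00}W_{11}$ rewards balance. With weights in binary, balancing disjoint arcs is already the partition problem. With unit weights, equalizing the out-degrees of the original vertices turns the objective into that of minimum bisection.

## APPENDIX

**Proof of Claim 1.** Given an instance $a_1,\dots,a_n$ of partition, take $n$ vertex-disjoint arcs with these weights. Every choice of clusters satisfies

$$W^2Q\;\le\;4W_{00}W_{11}\;\le\;(W_{00}+W_{11})^2\;\le\;W^2 .$$

If $Q=1$, equality holds throughout. Then $W_{00}=W_{11}=W/2$, and the weights of the arcs inside $C_0$ solve the instance. Conversely, given a solution, put both ends of its arcs in $C_0$ and all other vertices in $C_1$. Then $W_{00}=W_{11}=W/2$ and $W_{01}=0$, so $Q=1$. Hence the maximum of $Q$ is one if and only if the instance has a solution. □

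**Proof of Claim 2.** Let $G=(V,E)$ be an instance of minimum bisection with $n$ vertices, and set $M=n^3$. Replace each edge by two opposite arcs. Give each $v\in V$ arcs to $M-\deg_G(v)$ new vertices of its own, called *leaves*. All arcs have weight one. Every vertex of $V$ now has out-degree $M$, and there are $n^4$ arcs in total.

Moving a leaf into the cluster of its neighbor makes one crossing arc internal and affects no other arc, so it cannot decrease $Q$. We may therefore assume that every leaf is with its neighbor. Such partitions correspond exactly to the partitions of $V$.

Let $s=|C_0\cap V|$, and let $c<n^2$ be the number of edges of $G$ between the clusters. Then $W_{01}=W_{10}=c$, and counting arcs by their tails gives $W_{00}=Ms-c$ and $W_{11}=M(n-s)-c$. Therefore

$$\frac{W^2}{4}\,Q\;=\;M^2s(n-s)-h(c),\qquad\text{where } h(c)=Mnc-\frac{c^2}{4}.$$

For $0\le c<n^2$, we have $0\le h(c)<Mn^3=M^2$, and $h$ is strictly increasing because $h'(c)=n^4-c/2>0$. Since $s(n-s)$ is an integer, an optimal partition first maximizes $s(n-s)$, which forces $s=n/2$, and subject to this minimizes $c$. Its restriction to $V$ is thus a minimum bisection of $G$, and the optimal value of $Q$ determines the size of that bisection. □
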